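\documentclass[preprint,12pt]{elsarticle}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{geometry}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}
\biboptions{numbers,sort&compress}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\bA}{\mathbf{A}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bK}{\mathbf{K}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bO}{\mathbf{O}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bT}{\mathbf{T}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cH}{\mathcal{H}}
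\newcommand{\cS}{\mathcal{S}}
\newcommand{\ii}{\mathrm{i}}

\begin{document}
\begin{frontmatter}

\title{A short convergence proof for sine transform-based preconditioning of a finite volume scheme for conservative space-fractional diffusion equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Consider the Crank--Nicolson finite volume scheme on a uniform grid for a three-dimensional conservative space-fractional diffusion equation with constant positive diffusivities and orders in $(1,2)$. Qu, Lei, Hon and Huang showed that a sine transform-based preconditioner places the spectrum in $(1/2,3/2)$ in the symmetric case. In the non-symmetric case they obtained a mesh-independent GMRES rate for the two-sided preconditioned system. We give a short, self-contained proof of these theorems that uses no generating function. The entries of the one-dimensional stiffness matrix are third differences of a truncated power, and Euler's integral for that power writes the matrix as a positive semi-definite matrix plus its transpose, rotated by opposite angles. This identity replaces the analysis of the Lerch transcendent in the original proof. The remaining ingredients are the arithmetic--geometric mean inequality and one row sum. The resulting bound on the GMRES contraction factor equals the original one in the symmetric case and is strictly smaller otherwise.
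\end{abstract}

\begin{keyword}
Finite volume approximation \sep Toeplitz linear systems \sep Sine transform-based preconditioners \sep Euler's integral \sep Linear convergence rate

\noindent{\it Mathematics Subject Classification:} 65N08, 65F08, 65F10, 15B05
\end{keyword}

\end{frontmatter}

\section{Introduction}
Space-fractional diffusion equations describe transport with long-range interactions, and their discretizations are dense and ill-conditioned. This paper concerns the conservative problem
\begin{equation}\label{model}
\frac{\partial u}{\partial t}-\sum_{i=1}^{3}\frac{\partial}{\partial x_i}
\left(k_{i,+}\frac{\partial^{1-\delta_i}u}{\partial x_i^{1-\delta_i}}
-k_{i,-}\frac{\partial^{1-\delta_i}u}{\partial(-x_i)^{1-\delta_i}}\right)=f
\quad\text{in }\Omega\times(0,T].
\end{equation}
Here $\Omega\subset\mathbb{R}^3$ is a box, $u$ vanishes outside $\Omega$ and is prescribed at $t=0$, and the fractional derivatives are the left and right Riemann--Liouville derivatives. Throughout, $0<\delta_i<1$, the $k_{i,\pm}$ are positive constants, and the grid is uniform in each direction.

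The Crank--Nicolson finite volume (CN-FV) scheme for such equations was developed in \cite{FLW,FSWZ,ZLWF}. Each time step requires the solution of a three-level Toeplitz system with a matrix $\bA$. For finite difference schemes, the $\tau$ preconditioner \cite{BDB} was known to be optimal. Huang, Lin, Ng and Sun \cite{HLNS} obtained the spectral interval $(1/2,3/2)$ for symmetric problems, and Lin, Huang, Ng and Sun \cite{LHNS} obtained a mesh-independent GMRES rate for non-symmetric ones. Qu, Lei, Hon and Huang \cite{QLHH} constructed a preconditioner $\bP$ of this type for the CN-FV scheme. With
\begin{equation}\label{sigma}
\sigma:=\max_{1\le i\le3}\,\tan\Big(\frac{\delta_i\pi}{2}\Big)\frac{|k_{i,+}-k_{i,-}|}{k_{i,+}+k_{i,-}},
\qquad \varsigma:=\frac32\sigma,
\qquad \omega:=\sqrt{\frac{2+4\varsigma^2}{3+4\varsigma^2}},
\end{equation}
their main results \cite[Theorems 3.1 and 3.2]{QLHH} are as follows. If $k_{i,+}=k_{i,-}$ for all $i$, the eigenvalues of $\bP^{-1/2}\bA\bP^{-1/2}$ lie in $(1/2,3/2)$. In general, $k$ steps of restarted or non-restarted GMRES with this matrix reduce the residual norm to at most $\omega^k$ times its initial value.

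The longest part of their proof bounds the skew-symmetric part of the one-dimensional stiffness matrix $\bT$. A decay estimate from \cite{DMS} shows that the generating function of $\bT$ is analytic in the fractional order. The generating function is then evaluated by analytic continuation of the Lerch transcendent (see \cite{CL} for an earlier derivation of the formula), and its real and imaginary parts are compared. An argument from \cite{LHNS} carries the comparison back to the matrix. The proof also imports coefficient properties from \cite{FSWZ}, the spectral lemma of \cite{HLNS}, and a GMRES bound from \cite{ESW}.

Our aim is to prove the same theorems without assuming any of these results. There are two main simplifications.
\begin{enumerate}
\item For the symmetric case, the coefficient properties follow from the signs of the derivatives of $x^\delta$, except for one inequality between the first two off-diagonals. In \cite{QLHH} that inequality rests on the monotonicity of a sum of four exponentials, stated there without proof. We reduce it to $25<27$ (Lemma~\ref{lem:coef}). One row sum then gives both spectral bounds and the positive definiteness of the preconditioner (Lemma~\ref{lem:tau}).
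\item For the non-symmetric case, the whole generating function analysis is replaced by the identity
\[
\bT=e^{-\ii\delta\pi/2}\,\bG+e^{\ii\delta\pi/2}\,\bG^{\top},\qquad \bG\ \text{Hermitian positive semi-definite},
\]
which is read off from Euler's integral (Lemma~\ref{lem:split}). It leads to the contraction factor $\sqrt{1-1/(3+3\sigma^2)}$, whereas $\omega=\sqrt{1-1/(3+9\sigma^2)}$.
\end{enumerate}

Several ideas below come from earlier work. Lemma~\ref{lem:tau} is the row sum argument of \cite[Lemma 4.3]{HLNS}, recast as diagonal dominance. The entries of $\bT$ are, up to a constant factor, samples of a fractional derivative of the quadratic B-spline. Mazza, Donatelli, Manni and Speleers \cite[Section 5]{MDMS} used the Fourier transform of such derivatives to find the symbol of the symmetric part and to show that it is nonnegative. Theirs is the closest work we know to Lemma~\ref{lem:split}. The pairing of consecutive periods in that lemma is the integral form of the alternating series argument in \cite[Lemma 3.8]{QLHH}. The one-step GMRES estimate goes back to Eisenstat, Elman and Schultz \cite{EES}; for the form used here see Spillane \cite{Sp}. The comparison of one-sided and two-sided preconditioning is due to Lin, Dong and Hon \cite{LDH}. All of these steps are proved in full below.

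Section~\ref{sec:scheme} recalls the discrete system and studies its coefficients. Section~\ref{sec:conv} defines the preconditioner and proves the convergence theorems. Section~\ref{sec:con} contains concluding remarks.

\section{The finite volume system and its coefficients}\label{sec:scheme}
Fix $\delta\in(0,1)$ and write $x_+:=\max\{x,0\}$. For $k\in\mathbb{Z}$, the CN-FV weights are
\[
s_k:=(k+\tfrac12)_+^{\delta}-2(k-\tfrac12)_+^{\delta}+(k-\tfrac32)_+^{\delta},
\qquad q_k:=s_{k-1}-s_k,
\]
so that $s_k=q_k=0$ for $k<0$. The one-dimensional stiffness and mass matrices of order $n\ge1$ are
\[
\bT_n^{\delta}:=[\,q_{j-l+1}\,]_{j,l=1}^{n},\qquad \bA_n:=\tfrac18\operatorname{tridiag}(1,6,1).
\]
In terms of the central difference $\Delta_c g(x):=g(x+\frac12)-g(x-\frac12)$, the definition of the weights reads
\begin{equation}\label{third}
q_{m+1}=-\Delta_c^3\,x_+^{\delta}\,\big|_{x=m},\qquad m\in\mathbb{Z}.
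\end{equation}

Let $\Delta t$ be the time step, and let direction $i$ have $n_i$ interior nodes and mesh size $h_i$. Put $N:=n_1n_2n_3$, $\bA_N:=\bA_{n_3}\otimes\bA_{n_2}\otimes\bA_{n_1}$ and $\bT_i:=\bT_{n_i}^{\delta_i}$. For a matrix $\bX$ of order $n_i$, let $\cE_i(\bX)$ be the product $\bA_N$ with its factor in direction $i$ replaced by $\bX$. For instance, $\cE_2(\bX)=\bA_{n_3}\otimes\bX\otimes\bA_{n_1}$. Each step of the CN-FV scheme for \eqref{model} is a real system $\bA\bu=\mathbf{b}$ with
\begin{equation}\label{A}
\bA:=\bA_N+\sum_{i=1}^3\eta_i\,\cE_i\big(k_{i,+}\bT_i+k_{i,-}\bT_i^{\top}\big),
\qquad \eta_i:=\frac{\Delta t}{2\Gamma(\delta_i+1)h_i^{2-\delta_i}};
\end{equation}
see \cite[Section 2]{QLHH} for the derivation.

For Hermitian matrices, $\prec$ and $\preceq$ denote the strict and non-strict positive definite orders. The norm $\|\cdot\|$ is the $2$-norm, and $\ii=\sqrt{-1}$. For a real matrix $\bX$, put $\cH(\bX):=(\bX+\bX^\top)/2$ and $\cS(\bX):=(\bX-\bX^\top)/2$. With $c_i:=\eta_i(k_{i,+}+k_{i,-})>0$ and $d_i:=\eta_i(k_{i,+}-k_{i,-})$,
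\begin{equation}\label{HS}
\cH(\bA)=\bA_N+\sum_{i=1}^3c_i\,\cE_i(\cH(\bT_i)),\qquad
\cS(\bA)=\sum_{i=1}^3d_i\,\cE_i(\cS(\bT_i)).
\end{equation}
Gershgorin's theorem gives $\bA_n\succeq\frac12\bI$. Since the eigenvalues of a Kronecker product are the products of the eigenvalues of its factors,
\begin{equation}\label{kron}
\bA_N\succeq\tfrac18\bI,\qquad\text{and}\qquad \bX\succeq\bO\ \Longrightarrow\ \cE_i(\bX)\succeq\bO.
\end{equation}

The symmetric Toeplitz matrix $\cH(\bT_n^\delta)$ has first column $(a_0,-a_1,\ldots,-a_{n-1})^\top$, where
\begin{equation}\label{ak}
a_0:=s_0-s_1,\qquad 2a_1:=a_0+s_2,\qquad 2a_k:=s_{k+1}-s_k\quad(k\ge2).
\end{equation}

\begin{lemma}\label{lem:coef}
For $0<\delta<1$, we have $a_1>a_2>\cdots>0$, and $2(a_1+\cdots+a_m)<a_0$ for every $m\ge1$.
\end{lemma}
\begin{proof}
The second derivative $\psi(x)=\delta(\delta-1)x^{\delta-2}$ of $x^\delta$ is negative, strictly increasing and strictly concave for $x>0$. The sequence
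\[
s_k=\int_{-1}^{1}(1-|y|)\,\psi(k-\tfrac12+y)\,dy,\qquad k\ge2,
\]
inherits these three properties. Hence $a_2>a_3>\cdots>0$, and \eqref{ak} telescopes to $2(a_1+\cdots+a_m)=a_0+s_{m+1}<a_0$. Finally,
\[
2(a_1-a_2)=a_0+2s_2-s_3>a_0+2s_2=5\cdot2^{-\delta}\big(1+2\cdot5^{\delta-1}-3^{\delta}\big).
\]
The last factor is positive, because the arithmetic--geometric mean inequality and $\delta<1$ give
\[
1+5^{\delta-1}+5^{\delta-1}\ge3\cdot25^{(\delta-1)/3}>3\cdot27^{(\delta-1)/3}=3^{\delta}.\qedhere
\]
\end{proof}

\section{The preconditioner and convergence behaviors}\label{sec:conv}
Let $\bM=[m_{|j-l|}]_{j,l=1}^n$ be a symmetric Toeplitz matrix, and set $m_k:=0$ for $k\ge n$. Its $\tau$ approximation \cite{BDB,HLNS} is
\[
\tau(\bM):=\bM-\big[\,m_{j+l}+m_{2n+2-j-l}\,\big]_{j,l=1}^n .
\]
The preconditioner of \cite{QLHH} is
\begin{equation}\label{P}
\bP:=\bA_N+\sum_{i=1}^3c_i\,\cE_i\big(\tau(\cH(\bT_i))\big).
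\end{equation}
It is diagonalized by the three-level sine transform. This makes it cheap to apply, but plays no role in the proofs.

\begin{lemma}\label{lem:tau}
Let $0<\delta<1$, $n\ge1$ and $\bM=\cH(\bT_n^\delta)$. Then $\bO\prec\frac12\tau(\bM)\prec\bM\prec\frac32\tau(\bM)$.
\end{lemma}
\begin{proof}
Within this proof, replace $a_k$ by $0$ for $k\ge n$. Then $\tau(\bM)=\bM+\bK$ with $K_{jl}=a_{j+l}+a_{2n+2-j-l}\ge0$. The two indices in $K_{jl}$ add up to $2n+2$, so at most one of the two terms is nonzero. Both indices exceed $|j-l|$, so Lemma~\ref{lem:coef} gives
\[
0\le K_{jl}\le a_{|j-l|}\qquad(j\ne l).
\]
Consequently, in each of the matrices
\[
2\bM-\tau(\bM)=\bM-\bK\qquad\text{and}\qquad 3\tau(\bM)-2\bM=\bM+3\bK,
\]
the $(j,l)$ entry with $j\neq l$ has modulus at most $a_{|j-l|}+K_{jl}$, and the $(j,j)$ entry is at least $a_0-K_{jj}$. Moreover, Lemma~\ref{lem:coef} shows that for every row $j$,
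\begin{align*}
\sum_{l\ne j}a_{|j-l|}+\sum_{l=1}^nK_{jl}
&=\Big(\sum_{k=1}^{j-1}a_k+\sum_{k=j+1}^{j+n}a_k\Big)+\Big(\sum_{k=1}^{n-j}a_k+\sum_{k=n-j+2}^{2n+1-j}a_k\Big)\\
&\le2\sum_{k=1}^{n-1}a_k<a_0.
\end{align*}
Thus both matrices are symmetric and strictly diagonally dominant with positive diagonal. They are therefore positive definite, and so is their sum $2\tau(\bM)$.
\end{proof}

\subsection{The CG method for symmetric systems}
The spectral bound holds for $\cH(\bA)$ whether or not $\bA$ is symmetric, so we state it once for both cases.

\begin{theorem}\label{thm:cg}
Let $\bA$ and $\bP$ be given by \eqref{A} and \eqref{P}, with $0<\delta_i<1$ and $k_{i,\pm}>0$. Then $\bP\succeq\frac18\bI$ and
\begin{equation}\label{equiv}
\tfrac12\bP\prec\cH(\bA)\prec\tfrac32\bP.
\end{equation}
In particular, if $k_{i,+}=k_{i,-}$ for $i=1,2,3$, then $\bP^{-1/2}\bA\bP^{-1/2}$ is symmetric and its eigenvalues lie in $(1/2,3/2)$.
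\end{theorem}
\begin{proof}
By \eqref{HS} and \eqref{P}, each of $\bP$, $2\cH(\bA)-\bP$ and $3\bP-2\cH(\bA)$ has the form $\bA_N+\sum_ic_i\,\cE_i(\bX_i)$, where $\bX_i\succ\bO$ by Lemma~\ref{lem:tau}. By \eqref{kron}, each is $\succeq\frac18\bI$. If $k_{i,+}=k_{i,-}$ for all $i$, then $\bA=\cH(\bA)$.
\end{proof}

In the symmetric case the preconditioned matrix thus has condition number below $3$. The preconditioned conjugate gradient (CG) method therefore converges linearly, at a rate independent of $\Delta t$ and the $h_i$.

\subsection{The GMRES method for non-symmetric systems}
We use Euler's integral in the form
\begin{equation}\label{euler}
\int_0^\infty\big(1-e^{-z\xi}\big)\,\xi^{-1-\delta}\,d\xi=\frac{\Gamma(1-\delta)}{\delta}\,z^{\delta},
\qquad \operatorname{Re}z\ge0,\quad 0<\delta<1,
\end{equation}
with the principal power. For $z>0$, this is the definition of $\Gamma(1-\delta)$ after an integration by parts. It extends to $\operatorname{Re}z\ge0$ because both sides are holomorphic in the open half-plane and continuous on its closure.

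\begin{lemma}\label{lem:split}
Let $0<\delta<1$, $n\ge1$, $\bT=\bT_n^\delta$ and $\varphi=\delta\pi/2$. There is a Hermitian matrix $\bG\succeq\bO$ such that
\begin{equation}\label{split}
\bT=e^{-\ii\varphi}\,\bG+e^{\ii\varphi}\,\bG^{\top}.
\end{equation}
Consequently, $\pm\ii\,\cS(\bT)\preceq\tan(\varphi)\,\cH(\bT)$.
\end{lemma}
\begin{proof}
Take $z=-\ii x$ in \eqref{euler} with $x$ real, and multiply by $e^{-\ii\varphi}$. The number $e^{-\ii\varphi}(-\ii x)^\delta$ is real for $x\le0$ and equals $e^{-2\ii\varphi}x^\delta$ for $x>0$. Taking imaginary parts gives
\[
C\,x_+^{\delta}=\int_0^\infty\big(\sin\varphi+\sin(x\xi-\varphi)\big)\,\xi^{-1-\delta}\,d\xi,
\qquad C:=\frac{\Gamma(1-\delta)\sin(\delta\pi)}{\delta}>0.
\]
The operator $\Delta_c$ annihilates constants and multiplies $e^{\ii x\xi}$ by $2\ii\sin(\xi/2)$. Hence \eqref{third} yields
\[
q_{m+1}=\frac8C\int_0^\infty\sin^3(\xi/2)\cos(m\xi-\varphi)\,\xi^{-1-\delta}\,d\xi,\qquad m\in\mathbb{Z}.
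\]
This is \eqref{split} for the Hermitian matrix with entries
\[
G_{jl}:=\frac4C\int_0^\infty\sin^3(\xi/2)\,e^{\ii(j-l)\xi}\,\xi^{-1-\delta}\,d\xi.
\]
All of these integrals converge absolutely.

For $\bv\in\mathbb{C}^n$, the function $p(\xi):=\sin^3(\xi/2)\,\big|\sum_lv_le^{-\ii l\xi}\big|^2$ is nonnegative on $[0,2\pi]$ and satisfies $p(\xi+2\pi)=-p(\xi)$. Therefore
\[
\frac C4\,\bv^*\bG\bv=\int_0^\infty\frac{p(\xi)}{\xi^{1+\delta}}\,d\xi
=\sum_{m=0}^\infty\int_{4m\pi}^{(4m+2)\pi}p(\xi)\Big(\frac1{\xi^{1+\delta}}-\frac1{(\xi+2\pi)^{1+\delta}}\Big)d\xi\ge0.
\]
So $\bG\succeq\bO$, and also $\bG^\top\succeq\bO$. By \eqref{split}, $\cH(\bT)=\cos(\varphi)(\bG+\bG^\top)$ and $\ii\,\cS(\bT)=\sin(\varphi)(\bG-\bG^\top)$. The last assertion now follows from $\pm(\bG-\bG^\top)\preceq\bG+\bG^\top$.
\end{proof}

Recall the defining property of GMRES \cite{SS}. For a nonsingular real system with matrix $\bZ$, the residual after $j$ steps of a cycle started from the residual $\br$ is $p(\bZ)\br$. Here $p$ minimizes $\|p(\bZ)\br\|$ among the real polynomials of degree at most $j$ with $p(0)=1$. Non-restarted GMRES consists of a single cycle.

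\begin{theorem}\label{thm:gmres}
Let $\bA$ and $\bP$ be given by \eqref{A} and \eqref{P}, with $0<\delta_i<1$ and $k_{i,\pm}>0$, and let $\sigma$ and $\omega$ be as in \eqref{sigma}. Apply GMRES, restarted or not and with any initial guess, to the real system
\begin{equation}\label{two}
\bP^{-1/2}\bA\bP^{-1/2}\,\hat{\bu}=\bP^{-1/2}\mathbf{b}.
\end{equation}
Then the residual $\hat{\br}_k$ after a total of $k$ steps satisfies
\[
\|\hat{\br}_k\|\le\omega_*^k\,\|\hat{\br}_0\|\le\omega^k\,\|\hat{\br}_0\|,
\qquad \omega_*:=\sqrt{1-\frac1{3+3\sigma^2}}.
\]
\end{theorem}
\begin{proof}
Lemma~\ref{lem:split} and the definition of $\sigma$ give $\pm\ii\,d_i\,\cS(\bT_i)\preceq\sigma c_i\,\cH(\bT_i)$ for each $i$. Applying $\cE_i$ and summing, we obtain from \eqref{HS} and \eqref{kron} that
\begin{equation}\label{sector}
\pm\ii\,\cS(\bA)\preceq\sigma\,\cH(\bA).
\end{equation}
Put $\bZ:=\bP^{-1/2}\bA\bP^{-1/2}$ and $\bH:=\cH(\bZ)$. By \eqref{equiv}, $\frac12\bI\prec\bH\prec\frac32\bI$. By \eqref{sector}, the real skew-symmetric matrix $\bW:=\bH^{-1/2}\cS(\bZ)\bH^{-1/2}$ satisfies $\pm\ii\bW\preceq\sigma\bI$, that is, $\|\bW\|\le\sigma$.

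Let $\bx\in\mathbb{R}^N$ and $\by:=\bH^{1/2}\bx$. Then $\bx^\top\bZ\bx=\|\by\|^2\ge\frac12\|\bx\|^2$ and $\bZ\bx=\bH^{1/2}(\by+\bW\by)$. Since $\by^\top\bW\by=0$,
\[
\|\bZ\bx\|^2\le\tfrac32\big(\|\by\|^2+\|\bW\by\|^2\big)\le\mu^{-1}\|\by\|^2,
\qquad \mu:=\frac{2}{3+3\sigma^2}.
\]
It follows that
\[
\|\bx-\mu\bZ\bx\|^2=\|\bx\|^2-2\mu\|\by\|^2+\mu^2\|\bZ\bx\|^2
\le\|\bx\|^2-\mu\|\by\|^2\le\Big(1-\frac\mu2\Big)\|\bx\|^2.
\]
Thus $\|\bI-\mu\bZ\|\le\omega_*$. The polynomial $p(z)=(1-\mu z)^j$ shows that $j$ steps of any cycle multiply the residual norm by at most $\omega_*^j$. Multiplying over the cycles gives the first inequality. The second holds because $\omega^2=1-1/(3+9\sigma^2)\ge\omega_*^2$.
\end{proof}

\begin{remark}
The factor $\omega_*$ does not depend on $\Delta t$ or the $h_i$, and $\omega_*<\omega$ whenever $k_{i,+}\ne k_{i,-}$ for some $i$. The gain comes from measuring $\cS(\bA)$ against $\cH(\bA)$ rather than against $\bP$. The bound of \cite[Lemma 3.10]{QLHH}, namely $\|\bP^{-1/2}\cS(\bA)\bP^{-1/2}\|\le\varsigma$, is also immediate from \eqref{equiv} and \eqref{sector}.
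\end{remark}

In computations one solves the one-sided system
\begin{equation}\label{one}
\bP^{-1}\bA\bu=\bP^{-1}\mathbf{b}.
\end{equation}
The next theorem is \cite[Theorem 3.3]{QLHH}. That statement does not mention restarts. As in the result \cite[Theorem 3]{LDH} on which it is based, we take it to concern non-restarted GMRES.

\begin{theorem}\label{thm:one}
Under the assumptions of Theorem~\ref{thm:gmres}, apply non-restarted GMRES to \eqref{two} with initial guess $\hat{\bu}_0$, and to \eqref{one} with initial guess $\bP^{-1/2}\hat{\bu}_0$. The respective residuals $\hat{\br}_k$ and $\br_k$ satisfy
\[
\|\br_k\|\le2\sqrt2\,\|\hat{\br}_k\|\le2\sqrt2\,\omega_*^k\,\|\hat{\br}_0\|.
\]
\end{theorem}
\begin{proof}
With $\bZ$ as above, $\br_0=\bP^{-1/2}\hat{\br}_0$ and $\bP^{-1}\bA=\bP^{-1/2}\bZ\bP^{1/2}$. Let $p$ be the GMRES polynomial with $\hat{\br}_k=p(\bZ)\hat{\br}_0$. By minimality and $\bP\succeq\frac18\bI$,
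\[
\|\br_k\|\le\|p(\bP^{-1}\bA)\br_0\|=\|\bP^{-1/2}\hat{\br}_k\|\le2\sqrt2\,\|\hat{\br}_k\|.
\]
Theorem~\ref{thm:gmres} gives the second inequality.
\end{proof}

\section{Conclusions}\label{sec:con}
For constant positive diffusivities, uniform grids and $0<\delta_i<1$, the convergence theorems of \cite{QLHH} follow from two inequalities for the one-dimensional matrix $\bT$:
\[
\tfrac12\tau(\cH(\bT))\prec\cH(\bT)\prec\tfrac32\tau(\cH(\bT)),
\qquad
\pm\ii\,\cS(\bT)\preceq\tan(\delta\pi/2)\,\cH(\bT).
\]
The first comes from a row sum and the second from Euler's integral. Both are preserved by Kronecker products with the mass matrices and by summation over the directions. The proofs therefore apply to the analogous scheme in any dimension $d$, with $\frac18$ and $2\sqrt2$ replaced by $2^{-d}$ and $2^{d/2}$. The preconditioner and the solvers are those of \cite{QLHH}, where numerical experiments can be found.

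\begin{thebibliography}{99}

\bibitem{FLW} H. Fu, H. Liu, H. Wang, A finite volume method for two-dimensional Riemann--Liouville space-fractional diffusion equation and its efficient implementation, J. Comput. Phys. 388 (2019) 316--334.

\bibitem{FSWZ} H. Fu, Y. Sun, H. Wang, X. Zheng, Stability and convergence of a Crank--Nicolson finite volume method for space fractional diffusion equations, Appl. Numer. Math. 139 (2019) 38--51.

\bibitem{ZLWF} X. Zheng, H. Liu, H. Wang, H. Fu, An efficient finite volume method for nonlinear distributed-order space-fractional diffusion equations in three space dimensions, J. Sci. Comput. 80 (2019) 1395--1418.

\bibitem{BDB} D. Bini, F. Di Benedetto, A new preconditioner for the parallel solution of positive definite Toeplitz systems, in: Proc. 2nd ACM Symposium on Parallel Algorithms and Architectures, 1990, pp. 220--223.

\bibitem{HLNS} X. Huang, X.-L. Lin, M. K. Ng, H.-W. Sun, Spectral analysis for preconditioning of multi-dimensional Riesz fractional diffusion equations, Numer. Math. Theor. Meth. Appl. 15 (2022) 565--591. Numbering as in arXiv:2102.01371.

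\bibitem{LHNS} X.-L. Lin, X. Huang, M. K. Ng, H.-W. Sun, A $\tau$-preconditioner for a non-symmetric linear system arising from multi-dimensional Riemann--Liouville fractional diffusion equation, Numer. Algorithms 92 (2023) 795--813.

\bibitem{QLHH} W. Qu, S.-L. Lei, S. Y. Hon, Y.-Y. Huang, Optimal preconditioning techniques for finite volume approximation of three-dimensional conservative space-fractional diffusion equations, arXiv:2511.21198 (2025).

\bibitem{DMS} M. Donatelli, M. Mazza, S. Serra-Capizzano, Spectral analysis and multigrid methods for finite volume approximations of space-fractional diffusion equations, SIAM J. Sci. Comput. 40 (2018) A4007--A4039.

\bibitem{CL} L.-K. Chou, S.-L. Lei, Finite volume approximation with ADI scheme and low-rank solver for high dimensional spatial distributed-order fractional diffusion equations, Comput. Math. Appl. 89 (2021) 116--126.

\bibitem{ESW} H. C. Elman, D. J. Silvester, A. J. Wathen, Finite Elements and Fast Iterative Solvers, 2nd ed., Oxford University Press, 2014.

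\bibitem{MDMS} M. Mazza, M. Donatelli, C. Manni, H. Speleers, On the matrices in B-spline collocation methods for Riesz fractional equations and their spectral properties, arXiv:2106.14834 (2021).

\bibitem{EES} S. C. Eisenstat, H. C. Elman, M. H. Schultz, Variational iterative methods for nonsymmetric systems of linear equations, SIAM J. Numer. Anal. 20 (1983) 345--357.

\bibitem{Sp} N. Spillane, Hermitian preconditioning for a class of non-Hermitian linear systems, arXiv:2304.03546 (2023).

\bibitem{LDH} X. Lin, J. Dong, S. Hon, A single-sided all-at-once preconditioning for linear system from a non-local evolutionary equation with weakly singular kernels, arXiv:2404.13974 (2024).

\bibitem{SS} Y. Saad, M. H. Schultz, GMRES: a generalized minimal residual algorithm for solving nonsymmetric linear systems, SIAM J. Sci. Stat. Comput. 7 (1986) 856--869.

\end{thebibliography}
\end{document}
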